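\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\va}{{\bf a}}
\newcommand{\vv}{{\bf v}}
\newcommand{\vx}{{\bf x}}
\newcommand{\vy}{{\bf y}}
\newcommand{\vd}{{\bm \delta}}
\newcommand{\La}{{\bm \Lambda}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\Dloc}{D^{\rm loc}}
\newcommand{\Dglo}{D^{\rm glo}}

\title{A Local-to-Global Principle for Learning\\ Nonlinear Quantities from Inexact Data}
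\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\vspace{-15mm}
\begin{abstract}
Suppose that every function in a model set comes with $M$ datasites of its own at which inexact values pin down a quantity of interest. This article gives conditions under which suitable datasites can be found without knowing the function, by a deterministic adaptive scheme, whatever the quantity of interest. One loses a factor $3$ in the final uncertainty and a factor $4$ in the data accuracy $\eps$. Let $N$ be a covering number of the domain, assumed finite, and let $R$ bound the range of the functions. For H\"older functions, $O(M^2 \ln(2NR/\eps))$ evaluations suffice, and this order cannot be improved in general. For any bounded, convex, and symmetric model set, $O(M^3 \ln N + M^2 \ln(2R/\eps))$ evaluations suffice, provided that the $M$ datasites remain effective in the model set dilated by a fixed factor $L>3$. A similar result holds without symmetry. The number $3$ is a threshold: for each $L<3$, exponentially many evaluations may be required, already for a truncated maximum. Only evaluations are counted, not arithmetic operations.
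\end{abstract}

\section{Introduction}

How many evaluations of an unknown function $f: \cX \to \bR$ does it take to learn a nonlinear quantity $\Gamma(f)$? In Optimal Recovery, one assumes that $f$ belongs to a model set $\cK$ and that the data read
\begin{equation}
\label{Data}
y_m = f(x^{(m)}) + e_m \qquad \mbox{with} \quad |e_m| \le \eps.
\end{equation}
Foucart \cite{Fou} considered prescribed datasites in a metric space $\cX$ and, for $\alpha \in (0,1]$, the model set
$$
\cH_\alpha := \{ f : \cX \to \bR \; : \; |f(x)-f(x')| \le \dist(x,x')^\alpha \mbox{ for all } x,x' \in \cX \}.
$$
He solved the local problem, where the data vector is fixed, for all monotone quantities at once. In contrast, he evaluated the global worst-case error only for monotone linear quantities and for the maximum $\max[f]$. This disparity prompts the question studied here: once the datasites may be chosen, does the local problem control the global one for {\em every} quantity of interest?

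To make this precise, let $\Gamma$ be an arbitrary map from functions on $\cX$ into a normed space $Z$. It is not assumed to be monotone or even continuous. For $\vx \in \cX^M$ and $\vy \in \bR^M$, one writes $\La_\vx h := [h(x^{(1)});\ldots;h(x^{(M)})]$ and
$$
\cK(\vx,\vy,\eps) := \{ h \in \cK : \|\La_\vx h - \vy\|_\infty \le \eps \}.
$$
The uncertainty left by the data is the diameter of $\Gamma(\cK(\vx,\vy,\eps))$.\footnote{The minimal worst-case error, i.e., the Chebyshev radius, lies between half the diameter and the diameter. It equals half the diameter when $Z = \bR$. The empty set is given diameter zero.} It can be optimized over the datasites
\begin{itemize}
\item globally, by means of a deterministic adaptive scheme, which selects each $x^{(m)}$ as a function of $y_1,\ldots,y_{m-1}$ and thus produces datasites $\vx(\vy) \in \cX^n$:
$$
\Dglo_n(\cK,\eps) := \inf_{\rm schemes} \; \sup_{\vy \in \bR^n} \; \diam \Gamma\big(\cK(\vx(\vy),\vy,\eps)\big);
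$$
\item or locally, with full knowledge of $f \in \cK$ and against competitors from a set $\cK' \supseteq \cK$:
$$
\Dloc_M(\cK,\cK',\eps) := \sup_{f \in \cK} \; \inf_{\vx \in \cX^M} \; \diam \Gamma\big(\cK'(\vx,\La_\vx f,\eps)\big).
$$
\end{itemize}
The first quantity is the value of a game with $n$ rounds, while the second involves no interaction. Feeding a scheme with the exact values of $f$ shows that
\begin{equation}
\label{Trivial}
\Dloc_M(\cK,\cK',\eps) \le \Dglo_M(\cK',\eps).
\end{equation}
This is the standard way of proving lower bounds: one fixes a function $f$ and exhibits, for any datasites, fooling functions that match $f$ there.

When $\cK = \cK'$ is convex and symmetric, the choice $f=0$ turns \eqref{Trivial} into an equality for linear $\Gamma$, a fact going back to Bakhvalov \cite{Bak}, see also \cite{TWW,Pla}. It reverses \eqref{Trivial} up to a factor $2$ for the maximum \cite{Was,Nov}. Recent work on nonlinear problems also concerns particular quantities: optimal recovery maps for order statistics of linear functionals \cite{Fou2}, the power of randomization for the maximum \cite{Kri}, and the instance-dependent cost of certified Lipschitz optimization \cite{BCG,MG,Zha}. For a general $\Gamma$, the zero function plays no special role, adaptivity can help exponentially, and no converse to \eqref{Trivial} seems to be known.

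The closest general results are discrete. The decision tree complexity of a total Boolean function is at most the square of its certificate complexity, see \cite{BI,BdW} and, for other combinatorial domains, \cite{DFLLV}. The Boolean proof uses the fact that two contradictory certificates share a variable. This fails for function classes, where values at distinct points constrain one another. Finite concept classes can be learned from certificates by halving \cite{Heg,HPRW}, but at a cost proportional to the logarithm of the size of the class. For H\"older functions of $d$ variables, this factor would be of order $\eps^{-d/\alpha}$, as much as it takes to recover the whole function. The bounds below feature the logarithm of the size of the {\em domain} instead, which is of order $(d/\alpha)\ln(1/\eps)$.

The results are now summarized. A set $\cX_0 \subseteq \cX$ is called an $\eps$-net for $\cK$ if, for each $x \in \cX$, there is $x' \in \cX_0$ such that $|f(x)-f(x')| \le \eps$ for all $f \in \cK$. Assume that there is one with $N$ points. Section~\ref{SecHol} deals with H\"older functions. With $R \ge \eps$ bounding $\dist^\alpha$, Theorem~\ref{ThmHol} states that
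$$
\Dglo_n(\cH_\alpha,\eps) \le 3\, \Dloc_M(\cH_\alpha,\cH_\alpha,4\eps)
\qquad \mbox{as soon as } n \ge 8M^2 \ln(4NR/\eps),
$$
and Proposition~\ref{PropSharp} shows that this order is attained on $[0,1]$.

Section~\ref{SecCvx} contains the main result. Let $\cK$ be any convex and symmetric set of functions bounded by $R \ge \eps$, and let $L \in (3,4]$. A special case of Theorem~\ref{ThmMain} is that
$$
\Dglo_n(\cK,\eps) \le 3\, \Dloc_M(\cK,L\cK,4\eps)
\qquad \mbox{as soon as } n \ge \frac{5M^2}{(L-3)^2}\big( M \ln N + 2 \ln(3R/\eps) \big).
$$
Together with \eqref{Trivial}, this places the local quantity between two global ones. The dilation is unavoidable: by Theorem~\ref{ThmThree}, for any $L \in [1,3)$, the inequality can fail until $n$ is exponential in $M$, even though $\ln N = O(M)$ and $R/\eps$ is fixed.

Section~\ref{SecDim} draws two consequences for uniformly bounded convex subsets of $\cH_\alpha$ in dimension $d$. Up to the above losses, a curse of dimensionality for deterministic schemes can always be proved by fooling one fixed function. Moreover, equations that involve few values of $f$ and are stably and uniquely solvable over the dilated model set can be solved from polynomially many evaluations.

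\section{H\"older Model Sets}
\label{SecHol}

All the upper bounds in this article have the form $\Dglo_n(\cK,\eps) \le 3\, \Dloc_M(\cK,\cK',\tau)$, and their proofs share some vocabulary. One may assume that the right-hand side is finite. One then fixes any $\eta > \Dloc_M(\cK,\cK',\tau)$ and only has to achieve the diameter $3\eta$ with at most $n$ evaluations. For each $f \in \cK$, one selects a {\em certificate} $\vx_f \in \cX^M$, meaning that
$$
\diam \Gamma(A_f) \le \eta, \qquad \mbox{where } A_f := \cK'(\vx_f,\La_{\vx_f}f,\tau).
$$
Two functions $f,g \in \cK$ are said to be {\em linked} if $A_f \cap A_g \ne \emptyset$. Since $f \in A_f$, passing through an element of $A_f \cap A_g$ and an element of $A_{f'} \cap A_g$ shows that
\begin{equation}
\label{Link}
\|\Gamma(f)-\Gamma(f')\|_Z \le 3\eta \qquad \mbox{whenever $f$ and $f'$ are linked to a common } g.
\end{equation}
A function in $\cK$ is {\em consistent} if it satisfies \eqref{Data} for all the data collected so far. Data with no consistent function can be ignored.

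In this section, $\rho := \dist^\alpha$, which is again a metric. As in \cite{Fou}, a nonempty set $B = \cH_\alpha(\vx,\vy,\eps)$ is described by its envelopes
$$
\ell_B(x) := \max_m \big( y_m - \eps - \rho(x,x^{(m)}) \big), \qquad
u_B(x) := \min_m \big( y_m + \eps + \rho(x,x^{(m)}) \big).
$$
They belong to $\cH_\alpha$, which is stable under pointwise maxima and minima, and the definitions directly give
\begin{equation}
\label{Env}
B = \{ h \in \cH_\alpha : \ell_B \le h \le u_B \}.
\end{equation}

\begin{thm}
\label{ThmHol}
For the recovery of an arbitrary quantity of interest $\Gamma$ over $\cH_\alpha$, given a metric space $\cX$ on which $\rho \le R$ and given $\eps \in (0,R]$, the following statements hold for all $M \ge 1$.
\begin{enumerate}
\item[(i)] If there is an $\eps$-net for $\cH_\alpha$ with $N$ points and if $n \ge 8M^2\ln(4NR/\eps)$, then
$$
\Dglo_n(\cH_\alpha,\eps) \le 3\,\Dloc_M(\cH_\alpha,\cH_\alpha,4\eps).
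$$
\item[(ii)] With no assumption on nets, if $n \ge 2M^2\log_2(4R/\eps)$, then
$$
\Dglo_n(\cH_\alpha,\eps) \le 3\,\Dloc_M(\cH_\alpha,3\cH_\alpha,\eps).
$$
\end{enumerate}
\end{thm}

The proof of (i) measures progress by counting pairs still to be told apart, a device borrowed from active learning \cite{Das}. The proof of (ii) follows the Boolean pattern of repeatedly querying certificates, with a shared variable replaced by a halved distance.

\begin{proof}
(i) Here $\cK' = \cH_\alpha$ and $\tau = 4\eps$. After one evaluation at an arbitrary point, all consistent functions take their values in a known interval of length $2R+2\eps$. Let $G \subseteq \bR$ be a set of at most $3R/\eps$ numbers coming within $\eps$ of every point of this interval. Call {\em box} any nonempty set
$$
B = \cH_\alpha(\vx,\vv,\eps), \quad \vx \in \cX_0^M, \quad \vv \in G^M, \qquad \mbox{such that } \diam \Gamma(B) \le \eta.
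$$
There are at most $(3NR/\eps)^M$ boxes. Every consistent $f$ belongs to one of them. Indeed, move the points of $\vx_f$ to the net and round the values of $f$ there to $G$. The resulting set contains $f$, and its elements differ from $f$ by at most $\eps + 2\eps + \eps$ on $\vx_f$, so it is included in $A_f$.

A box $B$ is {\em alive} if $\ell_B(x) - \eps \le y \le u_B(x) + \eps$ for each datum $(x,y)$ collected so far. A box containing a consistent function is alive. A {\em conflict} is an ordered pair $(B,B')$ of alive boxes such that $\|\Gamma(h)-\Gamma(h')\|_Z > \eta$ for all $h \in B$ and $h' \in B'$. Once no conflict is left, any two consistent functions $f,f'$ satisfy $\|\Gamma(f)-\Gamma(f')\|_Z \le 3\eta$, as desired.

The key claim is that, while conflicts remain, some evaluation removes a proportion at least $q := 1/(4M)$ of them, whatever its outcome. To see this, let $(B,B')$ be a uniformly random conflict. By symmetry, $B$ and $B'$ have the same distribution. Define
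$$
g(x) := \max\{ s \in \bR : \bP[\ell_B(x) \ge s] \ge q \}, \qquad x \in \cX.
$$
The inequality $\ell_B(x') \ge \ell_B(x) - \rho(x,x')$ yields $g(x') \ge g(x) - \rho(x,x')$. Thus $g \in \cH_\alpha$, and $g$ has a certificate $\vx_g$. Moreover, since $B$ takes finitely many values,
$$
\bP[\ell_B(x) \ge g(x)] \ge q \qquad \mbox{and} \qquad \bP[\ell_B(x) > g(x)] < q \qquad \mbox{for all } x \in \cX.
$$
Suppose that $\bP[u_B(x) < g(x) - 2\eps] < q$ at each point $x$ of $\vx_g$. Then the property
$$
\ell_B \le g \le u_B + 2\eps \quad \mbox{on } \vx_g
$$
fails with probability less than $2Mq = 1/2$, so it holds for both members of some conflict $(B,B')$. By \eqref{Env}, the function $h := \min\{\max\{g,\ell_B\},u_B\}$ belongs to $B$. It satisfies $g - 2\eps \le h \le g$ on $\vx_g$, so it also belongs to $A_g$. Likewise, there is $h' \in B' \cap A_g$. Then $\|\Gamma(h)-\Gamma(h')\|_Z \le \eta$, which is impossible for a conflict.

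Hence there is a point $x$ with $\bP[u_B(x) < g(x) - 2\eps] \ge q$, and this is where one evaluates. An outcome $y < g(x) - \eps$ kills all boxes with $\ell_B(x) \ge g(x)$. An outcome $y \ge g(x) - \eps$ kills all boxes with $u_B(x) < g(x) - 2\eps$. The claim follows.

After $k \ge 1$ such evaluations, fewer than $(3NR/\eps)^{2M} e^{-k/(4M)}$ conflicts remain. The total number of evaluations needed is therefore at most $2 + 8M^2\ln(3NR/\eps) \le 8M^2\ln(4NR/\eps)$.

\medskip
(ii) Here $\cK' = 3\cH_\alpha$ and $\tau = \eps$. After one arbitrary evaluation, the scheme proceeds in rounds. At the start of round $t$, let $Q_t$ be the set of datasites used so far and let $B_t$ be the set of consistent functions. One forms the Chebyshev center $g_t := (\ell_{B_t} + u_{B_t})/2 \in \cH_\alpha$ of \cite{Fou} and evaluates at the $M$ points of $\vx_{g_t}$.

Let $f$ be consistent at the end. By \eqref{Env}, one has $|f - g_t| \le (u_{B_t} - \ell_{B_t})/2 \le \eps + \rho(\cdot,Q_t)$. Suppose first that
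\begin{equation}
\label{Compat}
|f(x) - g_t(x')| \le 3\rho(x,x') + 2\eps \qquad \mbox{for all $x$ in $\vx_f$ and $x'$ in $\vx_{g_t}$}.
\end{equation}
Then the minimum of the $2M$ functions $f(x) + \eps + 3\rho(\cdot,x)$ and $g_t(x') + \eps + 3\rho(\cdot,x')$ belongs to $3\cH_\alpha$, is within $\eps$ of $f$ on $\vx_f$, and is within $\eps$ of $g_t$ on $\vx_{g_t}$. So $f$ and $g_t$ are linked. Suppose next that \eqref{Compat} fails for some $x,x'$. In view of $|f(x) - g_t(x')| \le \eps + \rho(x,Q_t) + \rho(x,x')$, one obtains
$$
\rho(x,Q_t) > 2\rho(x,x') + \eps \ge 2\rho(x,Q_{t+1}) + \eps.
$$
The distance from $x$ to the datasites, initially at most $R$, was thus larger than $\eps$ and has been halved. For a given $x$, this happens at most $\log_2(2R/\eps)$ times.

Consequently, $f$ is linked to $g_t$ in all but at most $T := M\log_2(2R/\eps)$ rounds. After $2\lfloor T \rfloor + 1$ rounds, any two consistent functions are linked to a common $g_t$, and \eqref{Link} applies. The number of evaluations is at most $1 + M(2T+1) \le 2M^2\log_2(4R/\eps)$.
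\end{proof}

Both the square and the logarithm are necessary, and so is their product. The example below combines the classical AND--OR adversary, see \cite{BdW}, with the search for a fixed point.

\begin{prop}
\label{PropSharp}
For Lipschitz functions on $\cX = [0,1]$, given integers $k,p \ge 1$ and $\omega := 16^{-p}/(2k^2)$, there is a real-valued quantity of interest such that
$$
\Dloc_{2k-1}(\cH_1,4\cH_1,\tau) \le \tau/2 \quad \mbox{for all } \tau \ge 0,
\qquad
\Dglo_n(\cH_1,0) \ge \omega \quad \mbox{for all } n < k^2p.
$$
The second inequality remains true for the model set $\{f \in \cH_1 : |f| \le 1\}$.
\end{prop}

\begin{proof}
Split $[0,1]$ into $k^2$ closed cells $I_{i,j}$ of equal length, with centers $c_{i,j}$, where $1 \le i,j \le k$. For $h \in 4\cH_1$, the map sending $x \in I_{i,j}$ to the point of $I_{i,j}$ nearest to $c_{i,j} + h(x)/8$ is a contraction with factor $1/2$. Let $\xi_{i,j}(h)$ be its fixed point and set
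$$
v_{i,j}(h) := \dist(\xi_{i,j}(h), 2\omega\bZ) \in [0,\omega], \qquad \Gamma(h) := \max_i \min_j v_{i,j}(h).
$$

For the first inequality, let $f \in \cH_1$ and $h \in 4\cH_1$. If $|h-f| \le \tau$ at the point $\xi_{i,j}(f)$, then
$$
|\xi_{i,j}(h) - \xi_{i,j}(f)| \le \tfrac12 |\xi_{i,j}(h) - \xi_{i,j}(f)| + \tfrac{\tau}{8},
\qquad \mbox{so that} \quad |v_{i,j}(h) - v_{i,j}(f)| \le \tfrac{\tau}{4}.
$$
Take as datasites the points $\xi_{i,j}(f)$ for all entries of a row achieving $\Gamma(f)$ and for one minimal entry of each other row. Agreement within $\tau$ at these $2k-1$ points forces $|\Gamma(h)-\Gamma(f)| \le \tau/4$.

For the second inequality, an adversary maintains a function in $\cH_1$, initially zero, that matches all past answers and vanishes at the endpoints of the cells. In particular, it is bounded by $1$. Each cell not yet {\em frozen} contains an interval $(a-r,a+r)$, initially its whole interior, which is free of datasites, on which the function is constant, and whose center $a$ is the current fixed point. For $|s| \le r/2$, adding
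$$
x \mapsto \operatorname{sgn}(s) \min\{ |s|, \max\{r - |x-a|,0\} \}
$$
keeps the function in $\cH_1$ and preserves past answers. The new function is constant on $[a-r/2,a+r/2]$ and its fixed point is $a + s/8$.

Each evaluation is charged to one cell containing it. For each of the first $p-1$ evaluations in a cell, the adversary takes $s = \pm r/2$, replaces $(a,r)$ by $(a \pm r/16, r/16)$, and answers with the updated function. The two candidate open intervals are disjoint, so the sign can be chosen to avoid the new datasite. Thus $r \ge 16\omega$ in every unfrozen cell. The reachable fixed points $a + s/8$ fill a closed interval of length $r/8 \ge 2\omega$, so both $v_{i,j} = 0$ and $v_{i,j} = \omega$ remain possible. Before answering the $p$th evaluation in a cell, the adversary freezes the function there for good. It does so with $v_{i,j} = 0$ if this is the last unfrozen cell of row $i$, and with $v_{i,j} = \omega$ otherwise.

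After $n < k^2p$ evaluations, some cell is unfrozen. Giving all unfrozen cells the value $0$ yields $\Gamma = 0$, while giving them the value $\omega$ yields $\Gamma = \omega$.
\end{proof}

With $M = 2k-1$ and $\eps = \omega/7$, both conclusions of Theorem~\ref{ThmHol} therefore fail for $n < k^2p$. Here one can take $R=1$ and $N \le 1/\eps$, and $k^2p$ is of order $M^2\ln(1/\eps)$ whenever $16^p \ge k^2$.

\section{Convex Model Sets}
\label{SecCvx}

The previous arguments rest on the envelope description \eqref{Env}, which is unavailable for general balls in Sobolev, Besov, or reproducing kernel Hilbert spaces. In this section, $\cX$ is any set and $\cK$ is any nonempty convex set of functions on $\cX$. Its dilation by a factor $L \ge 1$ is defined as
$$
\cK^{(L)} := \cK + \frac{L-1}{2}(\cK - \cK).
$$
This set contains $\cK$, and it equals $L\cK$ when $\cK$ is symmetric about the origin.

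\subsection{The case of dilation factors above three}

\begin{thm}
\label{ThmMain}
For the recovery of an arbitrary quantity of interest $\Gamma$, let $\cK$ be a convex set of functions bounded in absolute value by $R$, let $\eps \in (0,R]$, and assume that there is an $\eps$-net for $\cK$ with $N$ points. Then, for all $M \ge 1$ and $\kappa \in (0,1]$,
$$
\Dglo_n(\cK,\eps) \le 3\,\Dloc_M(\cK,\cK^{(3+\kappa)},4\eps)
\qquad \mbox{as soon as } n \ge \frac{5M^2}{\kappa^2}\big( M\ln N + 2\ln(3R/\eps) \big).
$$
\end{thm}

The scheme again guesses a function $g_t$ and evaluates the unknown $f$ on the certificate of $g_t$. Suppose that some $h_0 \in \cK$ matches the new data and also matches $g_t$ on $\vx_f$. Then $g_t + f - h_0$ matches $g_t$ on $\vx_{g_t}$ and matches $f$ on $\vx_f$, so it links the two functions within $\cK^{(3)}$. The difficulty is to guess in such a way that this nearly happens in most rounds, although $\vx_f$ is unknown.

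This task is isolated as a game which does not involve $\Gamma$. Starting from $\cK_0 = \cK$, in round $t = 0,1,\ldots$, a player selects $g_t \in \cK_t$, and then an opponent reveals a nonempty convex set $\cK_{t+1} \subseteq \cK_t$. Given $\kappa > 0$, round $t$ is a {\em hit} for $\vx \in \cX^M$ if there are $h_0,h_1,h_2 \in \cK_{t+1}$ such that
\begin{equation}
\label{Hit}
\big\| \La_\vx \big( g_t - h_0 - \tfrac{\kappa}{2}(h_1 - h_2) \big) \big\|_\infty \le \kappa\eps,
\end{equation}
and it is a {\em miss} for $\vx$ otherwise. To a finitely supported probability measure $\nu$ on $\cK$, one associates its mean $g_\nu$ and the regularized covariance matrices
$$
C_\vx(\nu) := \eps^2 I_M + \int \La_\vx(h - g_\nu)\,\big(\La_\vx(h - g_\nu)\big)^\top d\nu(h).
$$
Their eigenvalues are at least $\eps^2$ and their diagonal entries are at most $\eps^2 + R^2$, so
\begin{equation}
\label{DetRange}
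\eps^2 \le \det(C_\vx(\nu))^{1/M} \le \eps^2 + R^2.
\end{equation}

\begin{lem}
\label{LemMiss}
If round $t$ is a miss for $\vx$, then, for every finitely supported probability measure $\nu$ on $\cK_{t+1}$, the vector $\vd := \La_\vx(g_t - g_\nu)$ satisfies $\vd^\top C_\vx(\nu)^{-1}\vd > \kappa^2$.
\end{lem}

\begin{proof}
Suppose that $\vd^\top C_\vx(\nu)^{-1}\vd \le \kappa^2$, and let $P \subseteq \cK_{t+1}$ be the convex hull of the support of $\nu$. The standard deviation of a random variable is at most half the length of its range. Hence, by the Cauchy--Schwarz inequality, every $\va \in \bR^M$ satisfies
$$
\langle \va,\vd \rangle \le \kappa\,(\va^\top C_\vx(\nu)\va)^{1/2}
\le \kappa\eps\|\va\|_2 + \frac{\kappa}{2}\max_{h_1,h_2 \in P}\langle \va, \La_\vx(h_1 - h_2) \rangle.
$$
The right-hand side is the support function of the compact convex set $\kappa\eps B_2^M + (\kappa/2)\La_\vx(P-P)$, where $B_2^M$ is the Euclidean unit ball. This set therefore contains $\vd$, and \eqref{Hit} holds with $h_0 = g_\nu$.
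\end{proof}

The next lemma is the heart of the matter: a single sequence of guesses serves many projections simultaneously. Its proof combines determinant maximization, familiar from optimal design \cite{KW}, with multiplicative reweighting in the spirit of \cite{Cla}.

\begin{lem}
\label{LemGame}
Given $\kappa \in (0,1]$ and a nonempty finite family $\cS \subseteq \cX^M$, the player has a deterministic strategy ensuring that, against any opponent, the number of misses for each $\vx \in \cS$ is at most
$$
T := \frac{5M}{2\kappa^2}\ln\big( 2|\cS|(1 + R^2/\eps^2) \big).
$$
\end{lem}

\begin{proof}
Let $m_t(\vx)$ be the number of misses for $\vx$ before round $t$. Define
$$
w_t(\vx) := (1 + \kappa^2/2)^{m_t(\vx)/M}, \qquad
\Phi_t(\nu) := \sum_{\vx \in \cS} w_t(\vx)\det(C_\vx(\nu))^{1/M},
$$
and let $\varphi_t$ be the supremum of $\Phi_t$ over finitely supported probability measures on $\cK_t$. It is positive and finite by \eqref{DetRange}. The player picks such a measure $\nu_t$ with $\Phi_t(\nu_t) \ge (1 - 2^{-t-2})\varphi_t$ and selects its mean $g_t := g_{\nu_t} \in \cK_t$.

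Let $\nu$ be a finitely supported probability measure on $\cK_{t+1}$ and put $\vd_\vx := \La_\vx(g_t - g_\nu)$. The mixture $(\nu_t + \nu)/2$ is supported on $\cK_t$, and the law of total covariance gives
$$
C_\vx\Big(\frac{\nu_t + \nu}{2}\Big) = \frac12\, C_\vx(\nu_t) + \frac12\Big( C_\vx(\nu) + \frac12\vd_\vx\vd_\vx^\top \Big).
$$
Furthermore,
$$
\det\Big( C_\vx(\nu) + \frac12\vd_\vx\vd_\vx^\top \Big)
= \Big( 1 + \frac12\vd_\vx^\top C_\vx(\nu)^{-1}\vd_\vx \Big)\det C_\vx(\nu)
\ge \Big( \frac{w_{t+1}(\vx)}{w_t(\vx)} \Big)^{M}\det C_\vx(\nu).
$$
The last inequality is trivial for a hit and follows from Lemma~\ref{LemMiss} for a miss. By Minkowski's determinant inequality, $\det^{1/M}$ is concave on positive definite $M \times M$ matrices. Applying this to each term of the sum, one arrives at
$$
\varphi_t \ge \Phi_t\Big(\frac{\nu_t + \nu}{2}\Big) \ge \frac12\Phi_t(\nu_t) + \frac12\Phi_{t+1}(\nu).
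$$
Taking the supremum over $\nu$ yields $\varphi_{t+1} \le (1 + 2^{-t-2})\varphi_t$, whence $\varphi_t \le e^{1/2}\varphi_0 \le 2\varphi_0$ for all $t$. In view of \eqref{DetRange}, every $\vx \in \cS$ then satisfies
$$
\eps^2(1 + \kappa^2/2)^{m_t(\vx)/M} \le \varphi_t \le 2|\cS|(\eps^2 + R^2).
$$
It remains to take logarithms and to use $\ln(1 + \kappa^2/2) \ge \kappa^2\ln(3/2) \ge 2\kappa^2/5$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmMain}]
Certificates are taken relative to $\cK' = \cK^{(3+\kappa)}$ and $\tau = 4\eps$. The scheme follows the strategy of Lemma~\ref{LemGame} for $\cS = \cX_0^M$ during $2\lfloor T \rfloor + 1$ rounds. In round $t$, it evaluates at the $M$ points of $\vx_{g_t}$ and takes for $\cK_{t+1}$ the set of functions consistent with all the data so far, which is convex. Since $|\cS| = N^M$ and $\eps \le R$, the number of evaluations is at most
$$
M(2T+1) \le M + \frac{5M^2}{\kappa^2}\big( M\ln N + 2\ln(2R/\eps) \big) \le n.
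$$

Let $f$ be consistent at the end, so that it belongs to every $\cK_t$. Let $\vx \in \cS$ be obtained by moving the points of $\vx_f$ to the net. Consider a round $t$ which is a hit for $\vx$, take $h_0,h_1,h_2 \in \cK_{t+1}$ as in \eqref{Hit}, and set
\begin{equation}
\label{Glue}
h := g_t + (f - h_0) + \frac{\kappa}{2}(h_2 - h_1).
\end{equation}
By convexity of $\cK - \cK$, one has $h \in \cK + (1 + \kappa/2)(\cK - \cK) = \cK^{(3+\kappa)}$.

On $\vx_{g_t}$, the four functions $f,h_0,h_1,h_2$ are within $\eps$ of the same data. Hence $|h - g_t| \le (2+\kappa)\eps$ there, and $h \in A_{g_t}$. On $\vx$, the function $h - f = g_t - h_0 - (\kappa/2)(h_1 - h_2)$ is bounded by $\kappa\eps$ according to \eqref{Hit}. Moving back from $\vx$ to $\vx_f$ changes each of $g_t,h_0,h_1,h_2$ by at most $\eps$. Hence $|h-f| \le \kappa\eps + (2+\kappa)\eps \le 4\eps$ on $\vx_f$, and $h \in A_f$.

Thus $f$ is linked to $g_t$ in all but at most $\lfloor T \rfloor$ rounds. Any two consistent functions are therefore linked to a common $g_t$, and \eqref{Link} concludes the proof.
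\end{proof}

If a dilation of order $\sqrt{M}$ is acceptable, then any consistent guesses will do and no net is needed. This variant also covers general linear observations that are uniformly bounded on $\cK$, since $\cX$ may be a set of linear functionals.

\begin{prop}
\label{PropFree}
For the recovery of an arbitrary quantity of interest $\Gamma$, let $\cK$ be a convex set of functions bounded in absolute value by $R$ and let $\eps \in (0,R]$. With $L = 3 + 4\sqrt{M}$,
$$
\Dglo_n(\cK,\eps) \le 3\,\Dloc_M(\cK,\cK^{(L)},L\eps)
\qquad \mbox{as soon as } n \ge 4M^2\ln(2R/\eps).
$$
\end{prop}

\begin{proof}
Take $\cK' = \cK^{(L)}$, $\tau = L\eps$, and $\kappa = 4\sqrt{M}$, and run the previous scheme with arbitrary guesses $g_t \in \cK_t$. Let $f$ be consistent at the end and put $\vx := \vx_f$. If round $t$ is a hit for $\vx$, then the function \eqref{Glue} is within $(2+\kappa)\eps$ of $g_t$ on $\vx_{g_t}$ and within $\kappa\eps$ of $f$ on $\vx_f$. So $f$ and $g_t$ are linked.

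Let $V_t$ be the supremum of $\det C_\vx(\nu)$ over finitely supported probability measures on $\cK_t$. It is nonincreasing in $t$. Suppose that round $t$ is a miss for $\vx$, and let $\nu$ and $\vd$ be as in Lemma~\ref{LemMiss}. Mix $\nu$ with the point mass at $g_t$, giving the latter the weight $\theta = 1/(M+1)$. The regularized covariance of the mixture dominates $(1-\theta)(C_\vx(\nu) + \theta\vd\vd^\top)$, so that
$$
V_t \ge (1-\theta)^M(1 + \theta\kappa^2)\det C_\vx(\nu) \ge (9/e)\det C_\vx(\nu).
$$
Thus $V_t \ge eV_{t+1}$. By \eqref{DetRange}, there are at most $T' := M\ln(1 + R^2/\eps^2)$ misses. One concludes as before after $2\lfloor T' \rfloor + 1$ rounds, noting that $M(2T'+1) \le 4M^2\ln(2R/\eps)$.
\end{proof}

\subsection{The case of dilation factors below three}

The factor $3$ arose from the three terms in $g_t + f - h_0$. Since H\"older model sets need no dilation at all, it might look like an artifact of the proof. It is in fact the exact threshold.

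\begin{thm}
\label{ThmThree}
Let $L \in [1,3)$, let $\gamma := (3-L)/2$, and consider the truncated maximum
$$
\Gamma(f) := \max\{ \max[f], 3 - \gamma \}.
$$
For every integer $k \ge 1$, there is a set $\cX$ with $2^{2k+1}$ points and a convex symmetric set $\cK$ of functions on $\cX$ bounded by $3$ such that, with $M = \lfloor 25k/\gamma \rfloor$,
$$
\Dloc_M(\cK,L\cK,\tau) \le 2\tau \quad \mbox{for all } \tau \in [0,\gamma/4],
\qquad
\Dglo_n(\cK,0) \ge \gamma \quad \mbox{for all } n < 2^k.
$$
\end{thm}

\begin{proof}
Let $F := \{1,\ldots,2^k\}$. For $0 \le j \le k$, split $F$ into $2^j$ consecutive blocks of equal size, said to be of level $j$. These $2^{k+1}-1$ blocks form a binary tree with root $F$. The domain is the disjoint union
$$
\cX := F \cup \{ (I,i) : I \mbox{ is a block}, \ 1 \le i \le 2^k \}.
$$
With $a_I(f) := 2^{-k}\sum_i f(I,i)$, the model set $\cK$ consists of the functions satisfying
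$$
|f(I,i)| \le 1, \qquad
|f(\sigma) - 2f(I,i)| \le 1, \qquad
\sum_{J \text{ of level } j} |a_J(f)| \le 2
$$
for all pairs $(I,i)$, all $\sigma \in I$, and all levels $j$. It is convex, symmetric, and bounded by $3$.

For the local bound, fix $f \in \cK$. Call a block $I$ heavy if $a_I(f) > \gamma/4$, and light otherwise. Each level has fewer than $8/\gamma$ heavy blocks, and each light block $I$ has an index $i_I$ with $f(I,i_I) \le \gamma/4$. Let $S$ be the set of $\sigma \in F$ such that $\{\sigma\}$ is heavy. Take as datasites the points of $S$, together with the points $(I,i_I)$ for all light blocks $I$ which are either the root or a child of a heavy block. Their number is at most $8/\gamma + 1 + 16k/\gamma \le 25k/\gamma$.

Let $h \in L\cK$ be within $\tau \le \gamma/4$ of $f$ at these datasites. For $\sigma \in F \setminus S$, the largest light block $I$ containing $\sigma$ is among those just listed, so
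$$
h(\sigma) \le 2h(I,i_I) + L \le \gamma + L = 3 - \gamma.
$$
One also has $h \le L$ outside $F$. Therefore $\Gamma(h)$ is the largest of $3-\gamma$ and the values $h(\sigma)$, $\sigma \in S$. This applies to $f$ as well, so $|\Gamma(h) - \Gamma(f)| \le \tau$.

For the global bound, answer every evaluation with the value $1$, and let $Q$ be the resulting set of fewer than $2^k$ datasites. The indicator function $f_0$ of $F \cup Q$ matches the data. It belongs to $\cK$, because $|1 - 2f_0(I,i)| = 1$ and because each level sum is at most $|Q|/2^k \le 1$. Now pick $\sigma \in F \setminus Q$. Define $f_1$ from $f_0$ by setting $f_1(\sigma) = 3$ and $f_1(I,i) = 1$ for all blocks $I$ containing $\sigma$ and all $i$. The first two constraints still hold, and each level sum grows by at most $1$, so $f_1 \in \cK$. This function matches the data too, yet $\Gamma(f_1) - \Gamma(f_0) = 3 - (3-\gamma) = \gamma$.
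\end{proof}

Some comments help to delimit these results:
\begin{itemize}
\item with $\eps = \gamma/25$ in Theorem~\ref{ThmThree}, the inequality $\Dglo_n(\cK,\eps) \le 3\,\Dloc_M(\cK,L\cK,4\eps)$ fails for all $n < 2^k$, whereas $M$ and $\ln N$ are linear in $k$ and $R/\eps$ does not depend on $k$;
\item if symmetry about the origin is not required, the same failure occurs for the plain maximum, as one sees by adjoining a point where all functions equal $3 - \gamma$;
\item by Proposition~\ref{PropSharp}, the best exponent of $M$ in Theorem~\ref{ThmMain} lies between $2$ and $3$, but its value is not determined here, nor is the borderline case $L=3$, nor is the necessity of the factor $\ln N$;
\item all the schemes use their knowledge of $\cK$ and $\Gamma$ without restriction, and no bound on their running time is claimed.
\end{itemize}

\section{Consequences in High Dimensions}
\label{SecDim}

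The size of the domain enters Theorems~\ref{ThmHol} and~\ref{ThmMain} only through $\ln N$, which grows linearly with the dimension. The first consequence says that fooling a single function is a complete method for deterministic lower bounds, up to polynomial losses.

\begin{cor}
\label{CorCurse}
Let $\cX$ be the unit ball of a norm on $\bR^d$, with the induced metric, and let $\cK$ be a convex subset of $\{f \in \cH_\alpha : |f| \le 1\}$. For an arbitrary $\Gamma$, suppose that $\Dglo_n(\cK,\eps) > 3\eta$ for some $\eps \in (0,1]$ and $\eta \ge 0$, and let
$$
1 \le M \le \Big( \frac{\alpha\, n}{15\, d\ln(3/\eps)} \Big)^{1/3}.
$$
Then there is one function $f \in \cK$ such that, for any $M$ datasites, two functions $h,h' \in \cK^{(4)}$ are within $4\eps$ of $f$ at these datasites and satisfy $\|\Gamma(h) - \Gamma(h')\|_Z > \eta$.
\end{cor}

\begin{proof}
The volumetric bound on covering numbers provides an $\eps$-net with $N \le (1 + 2\eps^{-1/\alpha})^d \le (3/\eps)^{d/\alpha}$. With $R = \kappa = 1$, the number of evaluations required in Theorem~\ref{ThmMain} is then at most $15(d/\alpha)M^3\ln(3/\eps) \le n$. It follows that $\Dloc_M(\cK,\cK^{(4)},4\eps) > \eta$, which gives the result.
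\end{proof}

In particular, if $n$ is exponential in $d$ while $\alpha$ is fixed and $\ln(1/\eps)$ is at most polynomial in $d$, then $M$ can be taken exponential in $d$ as well.

The second consequence is an upper bound for equations in an unknown $z$ that involve the values of $f$ at $M$ points depending on $z$. Formally, each $z$ in some subset of $Z$ comes with datasites $\vx_z \in \cX^M$ and a set $W_z \subseteq \bR^M$. One calls $z$ a {\em $\tau$-solution} for $h$ if $\La_{\vx_z}h$ is within $\tau$ of a point of $W_z$ in the $\ell_\infty$-norm.

\begin{cor}
\label{CorEq}
Let $\cK$, $\eps$, $M$, and $n$ be as in Theorem~\ref{ThmMain}, with $\cK' = \cK^{(3+\kappa)}$, or as in Theorem~\ref{ThmHol}(i), with $\cK' = \cK = \cH_\alpha$. Suppose that every $h \in \cK'$ has a $0$-solution $\Gamma(h)$ and that all $4\eps$-solutions for $h$ lie within $\eta$ of $\Gamma(h)$. Then $n$ adaptive evaluations of accuracy $\eps$ suffice to compute $\Gamma(f)$ within $6\eta$ for all $f \in \cK$.
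\end{cor}

\begin{proof}
Given $f \in \cK$, set $z = \Gamma(f)$. This is a $4\eps$-solution for every $h \in \cK'(\vx_z,\La_{\vx_z}f,4\eps)$, so the image of this set under $\Gamma$ has diameter at most $2\eta$. Run with these certificates, the scheme of the relevant theorem achieves the diameter $6\eta$. One outputs $\Gamma(g)$ for any consistent $g$.
\end{proof}

As an illustration, take $\beta \in (0,1)$, $\eps \in (0,1]$, and $\cX = [0,1]^d \times \{1,\ldots,d\}$. Let the distance between $(x,i)$ and $(x',i')$ be $(1-\beta)\|x - x'\|_\infty$ if $i = i'$ and $1$ otherwise. Every contraction of the cube with factor $1-\beta$ in the $\ell_\infty$-norm is an element of $\cH_1$. Conversely, every element of $\cH_1$ becomes such a contraction once its values are clipped to $[0,1]$. The fixed-point equation for the clipped map involves $M = d$ values, and its $\tau$-solutions lie within $\tau/\beta$ of the fixed point. Since $N \le d\,\eps^{-d}$, Corollary~\ref{CorEq} locates this point within $24\eps/\beta$ from $O(d^3\ln(2/\eps))$ scalar evaluations. A polynomial bound for this long-studied problem was first obtained by Chen, Li, and Yannakakis \cite{CLY}, through a balanced-point argument tailored to it, and no improvement on their bound is claimed. For maps that are merely Lipschitz, whose fixed points exist but need not be unique, exponentially many evaluations are required \cite{HPV}. Corollary~\ref{CorEq} shows that, as far as the number of evaluations is concerned, the only feature of contractions that is needed is stable uniqueness of the solution throughout the model set.

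\end{document}
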